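# Diffusion Flow Matching: Sharp KL Bounds for Arbitrary Couplings without Early Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gentiloni Silveri, Durmus and Conforti showed that the Euler–Maruyama sampler of Brownian Diffusion Flow Matching, run to the terminal time with step $h$, has KL discretization error $O(d^3h)$ when the coupling has an integrable score. We improve this to $O(dh+d^{5/2}h^2\log(1/h))$ and prove that the term $dh$ is optimal. We need no regularity of the coupling or of the prior, only moments of the displacement and of the score of the target. For most time horizons in $[1,2]$, fourth moments suffice and the remainder drops to $d^2h^2\log(1/h)$. For most horizons, a graded grid with $N$ steps gives error $O(d^2/N^2)$, and we prove a matching lower bound for all grids with $N\ge d$.

## 1 Introduction

Diffusion Flow Matching (DFM) turns samples of a prior $\mu$ into samples of a target $\nu^\star$ in finite time [1, 16]. It joins coupled endpoints by a Brownian bridge, learns the drift of a diffusion with the same time marginals, and simulates that diffusion with the Euler–Maruyama scheme. Unlike score-based models, it leaves the prior and the coupling free.

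This freedom has been costly in the analysis. Score-based models have KL guarantees that are nearly linear in the dimension [3, 5, 12]. For DFM without early stopping, the first bound was of order $d^4h$ [7], and Theorem 1 of [8] lowered it to $d^3h$. Both results require the coupling to have a density, which excludes couplings given by a transport map. We show that the correct first-order term is $dh$.

**Our contribution.**

1. **KL convergence bounds.** Theorem 1 improves Theorem 1 of [8] for the same sampler under weaker assumptions. Theorem 2 removes all explicit dependence on $d$ for most time horizons. Theorem 3 gives a step-size schedule with rate $N^{-2}$. None of these results uses early stopping.
2. **Lower bounds.** Theorem 4 proves that $dh$ is unavoidable with a constant step, already in the class considered in [8]. Theorem 5 gives a lower bound valid for every grid.

Suppose that the displacement and the scores have the usual size $O(\sqrt d)$. The numbers of steps needed for discretization error $\varepsilon^2$ are then as follows, with $\tilde O$ hiding a factor $\sqrt{\log(d/\varepsilon)}$.

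| | Constant step | Free choice of grid |
|---|---|---|
| [8, Theorem 1] | $O(d^3/\varepsilon^2)$ | |
| Every horizon | $O(d/\varepsilon^2)+\tilde O(d^{5/4}/\varepsilon)$ | $O(d^{5/4}/\varepsilon)$ |
| Most horizons | $O(d/\varepsilon^2)+\tilde O(d/\varepsilon)$ | $O(d/\varepsilon)$ |
| Lower bound, every horizon | $\Omega(d/\varepsilon^2)$ | $\Omega(d/\varepsilon)$ |

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_p$ for the $L^p$ norm, $Df$ for the spatial Jacobian, and $\phi_v$ for the density of $\mathsf N(0,vI)$. The letters $Z,G,G_k$ denote standard Gaussian vectors independent of everything else. The constants $c,C$ and those hidden in $\lesssim$ are universal, and $C_p$ depends only on $p$.

## 2 Diffusion Flow Matching

**Markovian projection.** Let $\pi$ be a coupling of $\mu$ and $\nu^\star$ on $\mathbb R^d$. For $(X_0,X_1)\sim\pi$, put $U=X_1-X_0$ and $m_t=X_0+tU$. Join the endpoints by a Brownian bridge over a horizon $T\in[1,2]$, and rescale time to $[0,1]$:
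$$X_t=m_t+\sqrt{2T}\,(B_t-tB_1).$$
Here $B$ is a Brownian motion independent of the endpoints. The setting of [8] is $T=1$, and other horizons are discussed in its Remark 1.

Let $p_t$ be the law of $X_t$. The Markovian projection is the diffusion $dX^{\rm M}_t=b_t(X^{\rm M}_t)\,dt+\sqrt{2T}\,dW_t$ with marginals $p_t$, where
$$b_t(x)=\mathbb E\Big[\frac{X_1-X_t}{1-t}\,\Big|\,X_t=x\Big].$$

**Approximation of the Markovian projection.** Fix a grid $0=t_0<\dots<t_N=1$ with steps $h_k=t_{k+1}-t_k$, and a measurable estimate $s$ of the drift. The sampler is
$$\hat X_0\sim\mu,\qquad \hat X_{k+1}=\hat X_k+h_k\,s(t_k,\hat X_k)+\sqrt{2Th_k}\,G_k. \tag{1}$$
We denote the law of $\hat X_N$ by $\hat\nu$.

## 3 Main Results

### 3.1 Convergence in Kullback–Leibler Divergence

The assumption on the learned drift is the one made in [8].

**H1.** With $\varepsilon_k=\|s(t_k,X_{t_k})-b_{t_k}(X_{t_k})\|_2$, we have $\sum_k h_k\varepsilon_k^2\le\varepsilon^2$.

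**H2($p$).** The target has a density with weak gradient $\nabla\nu^\star=S\,\nu^\star$, and
$$K_p:=\|X_1-X_0\|_p^2+\|S(X_1)\|_p^2<\infty .$$

Both $\mu$ and $\pi$ may be singular, and neither endpoint needs a finite moment.

**KL convergence without early stopping and constant step-size.**

**Theorem 1.** *Let the grid be uniform with step $h=1/N$, and assume H1 and H2(8). For every $T\in[1,2]$,*
$$\mathrm{KL}(\nu^\star|\hat\nu)\le\frac{\varepsilon^2}{2}+C\Big(K_2\,h+\sqrt d\,K_8^2\,h^2\log\frac1h\Big).$$

Theorem 1 of [8] assumes that $\mu$ and $\nu^\star$ have eighth moments $\lesssim d^4$, and that $\pi$ has a positive $C^1$ density with $J:=\|\nabla\log\pi\|_{L^8(\pi)}^2<\infty$. It concludes that
$$\mathrm{KL}(\nu^\star|\hat\nu)\lesssim\varepsilon^2+hd\,(d^2+J^2). \tag{2}$$
Under those assumptions $S(X_1)=\mathbb E[\nabla_{x_1}\log\pi(X_0,X_1)\,|\,X_1]$, so $K_2\le K_8\lesssim d+J$. Theorem 1 therefore gains at least a factor $\sqrt d$ in the discretization term of (2), for every $h$. The coefficient of $h$ falls from $d(d^2+J^2)$ to $d+J$.

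**KL convergence for most time horizons.** The factor $\sqrt d$ can matter only for a small set of horizons.

**Theorem 2.** *Let the grid be uniform with step $h=1/N$, assume H2(4), and let $\eta\in(0,1)$. There is a Borel set $\mathcal T\subset[1,2]$ of measure at least $1-\eta$, depending only on $\pi$, $N$ and $\eta$, such that for all $T\in\mathcal T$ and all $s$ satisfying H1,*
$$\mathrm{KL}(\nu^\star|\hat\nu)\le\frac{\varepsilon^2}{2}+C\Big(K_2\,h+\frac{K_4^2}{\eta}\,h^2\log\frac1h\Big).$$

One need not know $\mathcal T$. If $T$ is drawn uniformly from $[1,2]$ before training, the bound holds with probability at least $1-\eta$.

**KL convergence without early stopping and with a graded schedule.** Let $\psi(r)=4r^3$ on $[0,1/2]$ and $\psi(r)=1-4(1-r)^3$ on $[1/2,1]$.

**Theorem 3.** *Let $t_k=\psi(k/N)$ and assume H1.*

*(a) Under H2(8), for every $T\in[1,2]$,*
$$\mathrm{KL}(\nu^\star|\hat\nu)\le\frac{\varepsilon^2}{2}+C\,\frac{K_2+\sqrt d\,K_8^2}{N^2}.$$

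*(b) Under H2(4), for every $T$ in a set of measure at least $1-\eta$ that depends only on $\pi$, $N$ and $\eta$,*
$$\mathrm{KL}(\nu^\star|\hat\nu)\le\frac{\varepsilon^2}{2}+C\,\frac{K_2+K_4^2/\eta}{N^2}.$$

### 3.2 Lower Bounds

In this subsection the drift is exact, that is, $s=b$.

**Theorem 4.** *For all $d,N\ge1$ there is a coupling that satisfies the assumptions of [8, Theorem 1] with $J\lesssim d$ and has the following property. On the uniform grid, for every $T\in[1,2]$,*
$$\mathrm{KL}(\nu^\star|\hat\nu)\ge \frac{d}{2048\,N}.$$

Together with Theorem 1, this shows that the worst-case error in the class of [8] with $J\lesssim d$ is $\Theta(dh)$ whenever $h\log(1/h)\le d^{-3/2}$.

**Theorem 5.** *For every $d\ge2$ and every grid with $N$ steps, there is a coupling with $|X_1-X_0|\le\sqrt d$ almost surely and $K_8\lesssim d$ such that, for every $T\in[1,2]$,*
$$\mathrm{KL}(\nu^\star|\hat\nu)\ge c\min\{1,\,d^2/N^2\}.$$

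Thus, for fixed $\eta$ and $N\ge d\ge2$, Theorem 3(b) is optimal up to a constant on the class $K_4\lesssim d$. The example behind Theorem 5 has a large variance, which H2 allows and the moment normalization of [8] does not.

## 4 Related works and comparison with existing literature

*Without early stopping.* The closest results are [7] and [8], compared above. They apply Girsanov's theorem to the Markovian projection and integrate by parts against the density of $\pi$.

*Early stopping or smoothing.* Liu et al. [14] treat general interpolants stopped near both endpoints, with a rate of order $1/N$.

Han [10] treats arbitrary couplings through displacement moments, as we do. At a fixed stopping time, that work proves a bound $O((\mathbb E|U|^4+d^2)/N)$. It obtains linear dependence on $d$ when the interpolant is Markov or the drift also observes $X_0$, and the rate $N^{-2}$ for one particular coupling.

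Guan et al. [9] use a constant Gaussian smoothing $\sigma$ and a tuned sampling noise. Their leading term is $hd\|U\|_5^2/\sigma^2$, which is quadratic in $d$ when $|U|$ is of order $\sqrt d$.

These three works need no score for $\nu^\star$, but they bound the divergence from a smoothed target only.

*Score-based models.* Benton et al. [3] and Conforti et al. [5] obtain nearly linear dependence on $d$ by writing the squared Jacobian of the score as a derivative in the noise level. The bound in [5] uses finite Fisher information in place of early stopping.

Jain and Zhang [12] reach $d/\varepsilon$ steps, up to logarithms, with early stopping. We take two ideas from them. One is to compare an ODE step followed by noise with its exact counterpart. The other is to differentiate the fourth moment of the score along the heat flow. In their setting time is the noise level, so this derivative integrates along the sampler. For a general coupling the signal $m_t$ moves as well, and that integration is not available.

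## 5 Methodology

An Euler step is a deterministic move followed by Gaussian noise of variance $2Th_k$. Away from the endpoints we remove this much noise from $p_{t_{k+1}}$. We then reach the resulting law from $p_{t_k}$ by an ODE whose initial velocity is exactly $b_{t_k}$. The KL cost of the step is controlled by the acceleration of this ODE.

We bound the acceleration by treating the time $t$ and the noise variance $v$ as independent variables. There are three ingredients.

- Lemma 2 transfers $L^p$ integrability of the score from $\nu^\star$ to the interpolant, for any coupling and with no dimension factor. The case $p=2$ corresponds to the regularizing estimate for gradient flows in [2, Section 4.3].
- Lemma 4 bounds every term of the acceleration but one, again with no dimension factor.
- The remaining term is dominated by a derivative in $v$ (Lemma 3). Varying $T$ changes $v$ and leaves $m_t$ fixed, so this derivative can be integrated in $T$. Similar averaging over a noise parameter is a familiar device in spin glass theory. At a fixed $T$, a change of Gaussian measure bounds the derivative at the price $\sqrt d$.

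The lower bounds use a target that oscillates at scale $\sqrt h$, and a coupling whose drift is close to an area-preserving cellular flow.

## 6 Conclusion

The first-order KL error of Brownian DFM is linear in the dimension, and regularity of the coupling plays no role in it. With a random horizon, the worst-case step complexity of (1) on the best grid is $\Theta(d/\varepsilon)$. We have not determined whether the factor $\sqrt d$ in the second-order term is necessary at a prescribed horizon.

## A Preliminaries

We use the chain rule, data processing, the Donsker–Varadhan inequality [15] and Pinsker's inequality. We also use the following four results.

**(F1) Time reversal** [6, 11]. Let $Y_r=Y_0+B_r$, with $B$ independent of $Y_0$, and let $g_r$ be the score of $Y_r$. Then $\mathbb E[B_r|Y_r]=-r\,g_r(Y_r)$ (Tweedie's formula). For $a>0$, the process
$$\tilde B_\sigma=Y_{a-\sigma}-Y_a-\int_{a-\sigma}^a g_r(Y_r)\,dr,\qquad 0\le\sigma\le a,$$
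is a Brownian motion in the filtration of the reversed path. In particular it is independent of $Y_a$. No moment of $Y_0$ is needed: given $Y_0$, the reversed path is a bridge with integrable drift $-B_r/r$, and one projects this drift on the reversed filtration.

**(F2) Mimicking** [4, Corollary 3.7]. Suppose $dX_t=\beta_t\,dt+\sigma\,dW_t$, with $\sigma$ constant and $\mathbb E\int_0^1|\beta_t|\,dt<\infty$. Then the SDE with drift $\mathbb E[\beta_t|X_t=x]$ and noise $\sigma$ has a weak solution with the same time marginals as $X$.

**(F3) Entropy and energy** [13, Proposition 1]. If $\beta$ is progressively measurable, the relative entropy of the law of $\sigma W+\int_0^\cdot\beta_t\,dt$ with respect to that of $\sigma W$ is at most $(2\sigma^2)^{-1}\mathbb E\int|\beta_t|^2dt$.

**(F4) Characteristics** [2, Proposition 8.1.8]. Let a narrowly continuous curve of probability measures solve $\partial_t\rho_t+\operatorname{div}(\rho_tw_t)=0$ on a compact time interval. Suppose $w$ is $C^1$ and $\iint|w_t|\,d\rho_t\,dt<\infty$. Then $\dot\xi_t=w_t(\xi_t)$, started from the initial law, almost surely has a solution on the whole interval, and $\xi_t\sim\rho_t$.

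### A.1 On the integrability of the score

**Lemma 1.** *Let $\zeta$ be a standard Gaussian vector and let $e$ be a random vector, arbitrarily dependent on $\zeta$. For $p\ge2$,*
$$\big\|\mathbb E[\zeta\,|\,e+G]\big\|_p\le C_p\|e\|_p .$$

*Proof.* Put $O=e+G$, $\ell(e,x)=\exp(\langle e,x\rangle-|e|^2/2)$ and $\Lambda(x)=\mathbb E\,\ell(e,x)$. Given $O=x$, the law of $(\zeta,e)$ has density $\ell(e,x)/\Lambda(x)$ with respect to its unconditional law. Write
$$y:=\log\ell(e,O)=|e|\gamma+|e|^2/2,$$
where $\gamma$ is a scalar standard Gaussian independent of $e$. Apply the Donsker–Varadhan inequality to linear functions of $\zeta$ and optimize. This gives
$$\tfrac12\big|\mathbb E[\zeta|O]\big|^2\le H:=\mathbb E[y|O]-\log\Lambda(O).$$
It suffices to show that $\|H\|_{p/2}\le C_p\|e\|_p^2$.

Suppose first that $\mathbb E|e|^2>1/2$. Since $\Lambda$ is the density of $O$ with respect to the law of $G$, we have $\mathbb P(-\log\Lambda(O)>r)\le\exp(-r)$. Also $y\le|e|^2+\gamma^2/2$. Hence $\|H\|_{p/2}\le\|e\|_p^2+C_p$, and the constant is absorbed because $\|e\|_p^2>1/2$.

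Suppose now that $\mathbb E|e|^2\le1/2$, and let $E=\{|e|\le1\}$. By Markov's inequality, $-\log\mathbb P(E)\le2\,\mathbb E|e|^2$. Moreover $\mathbb E[\mathbf 1_E\exp(-y)\,|\,O]=\mathbb P(E)/\Lambda(O)$. Using $\log r\le r-1$, we get
$$H\le\mathbb E\big[\,y+\mathbf 1_E\exp(-y)-1\,\big|\,O\big]+2\,\mathbb E|e|^2 .$$
On $E$ we have $|y|\le|e|(|\gamma|+1)$ and $y+\exp(-y)-1\le y^2\exp(|y|)$. Off $E$ we have $y\le|e|^2(|\gamma|+1)$. In both cases the integrand is at most $|e|^2(|\gamma|+1)^2\exp(|\gamma|+1)$. Conditional Jensen and the independence of $e$ and $\gamma$ conclude the proof. ∎

**Lemma 2.** *Let $p\ge2$, let $X_1\sim\nu^\star$ with $S(X_1)\in L^p$, and let $V$ be a random vector, arbitrarily dependent on $X_1$. The score $g$ of $O=X_1+V+\sqrt v\,Z$ satisfies*
$$\|g(O)\|_p\le\|S(X_1)\|_p+C_p\|V\|_p/v .$$

*Proof.* Let $a=v/2$ and $Y_r=X_1+B_r$, with $B$ independent of $(X_1,V)$. Realize $O$ as $Y_a+\sqrt a\,(e+G)$, where $e=V/\sqrt a$.

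The score $S_r$ of $Y_r$ satisfies $S_r(Y_r)=\mathbb E[S(X_1)|Y_r]$. By (F1),
$$B_a=\sqrt a\,\zeta-\int_0^aS_r(Y_r)\,dr,$$
where $\zeta$ is standard Gaussian and independent of $Y_a$. Since $B_a$ is independent of $O-B_a$, Tweedie's formula gives $\mathbb E[B_a|O]=-a\,g(O)$. Therefore
$$\|g(O)\|_p\le\|S(X_1)\|_p+a^{-1/2}\big\|\mathbb E[\zeta\,|\,Y_a,\,e+G]\big\|_p .$$
Given $Y_a$, the vector $\zeta$ is standard Gaussian and $G$ is independent of $(\zeta,e)$. Apply Lemma 1 conditionally on $Y_a$ and integrate its $p$-th power. The last norm is then at most $C_p\|V\|_p/\sqrt a$. ∎

### A.2 On the heat flow

Let $Y_v=Y_0+B_v$ have density $\rho_v$ and score $g_v$. Norms of functions indexed by $v$ are taken in $L^p(\rho_v)$.

Call a family $f_v:\mathbb R^d\to\mathbb R^n$, $v>0$, *consistent* if $\|f_v\|_4<\infty$ and $\rho_vf_v=(\rho_rf_r)*\phi_{v-r}$ for $0<r<v$. The second condition says that $f_v(Y_v)=\mathbb E[f_r(Y_r)|Y_v]$. A consistent family is smooth in $(v,x)$, and $\|f_v\|_p$ is nonincreasing in $v$. The score is consistent.

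**Lemma 3.** *Let $f$ be consistent and put $q(v)=\int|f_v|^2|Df_v|^2\rho_v$. For $0<r<v$,*
$$\int_r^v\|Df_y\|_2^2\,dy\le\|f_r\|_2^2,\qquad 2\int_r^vq(y)\,dy\le\|f_r\|_4^4-\|f_v\|_4^4. \tag{3}$$
*For every $v>0$,*
$$q(v)\le5\sqrt d\,\|f_{v/2}\|_8^4/v. \tag{4}$$

*Proof.* Both $\rho_v$ and $\rho_vf_v$ solve the heat equation, so $\partial_vf=\frac12\Delta f+Df\,g$. By (F1) and Itô's formula, $M_\sigma=f_{v-\sigma}(Y_{v-\sigma})$ satisfies $dM=Df\,d\tilde B$ on $[0,v-r]$. By consistency and the Markov property, $M$ is a martingale in $L^4$.

The drift of $|M|^2$ is $|Df|^2$, and the drift of $|M|^4$ is $2|f|^2|Df|^2+4|Df^{\top}f|^2$. Stop along a localizing sequence, bound the stopped moments by the terminal ones using the submartingale property, and apply monotone convergence. This proves (3).

For (4) we may assume that $A=f_{v/2}(Y_{v/2})$ lies in $L^8$. Define
$$\Psi(a,x)=4|f_v(x)|^2\langle f_v(x),a\rangle-3|f_v(x)|^4 .$$
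This function is affine in $a$, and $\Psi(a,x)\le|a|^4$ by convexity. Also $\|\Psi(A,Y_v)\|_2\le7\|A\|_8^4$.

For $0<\delta<v/2$, let $\mathcal L=(\phi_{v/2+\delta}/\phi_{v/2})(Y_v-Y_{v/2})$. A Gaussian integral gives $\mathbb E(\mathcal L-1)^2=(1-4\delta^2/v^2)^{-d/2}-1$. Reweighting by $\mathcal L$ turns the law of $(A,Y_v)$ into that of $(A,Y_{v+\delta})$, so the expectations below are finite. Conditioning on the second argument of $\Psi$ gives
$$\mathbb E\,\Psi(A,Y_v)=\|f_v\|_4^4,\qquad \mathbb E[\mathcal L\,\Psi(A,Y_v)]=\mathbb E\,\Psi(A,Y_{v+\delta})\le\|f_{v+\delta}\|_4^4 .$$
By (3) and Cauchy–Schwarz,
$$2\int_v^{v+\delta}q(y)\,dy\le7\|A\|_8^4\,\big((1-4\delta^2/v^2)^{-d/2}-1\big)^{1/2}.$$
The function $q$ is lower semicontinuous by Fatou's lemma. Dividing by $\delta$ and letting $\delta\downarrow0$ gives $2q(v)\le7\sqrt{2d}\,\|A\|_8^4/v$, which implies (4). ∎

**Lemma 4.** *Let $f$ be consistent with $n=d$. Then*
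$$\Big\|\frac{\operatorname{div}(\rho_vf_v)}{\rho_v}\Big\|_4^2\lesssim\frac{\|f_{v/4}\|_4^2}{v}, \tag{5}$$
$$\Big\|\frac{\Delta(\rho_vf_v)}{\rho_v}\Big\|_2^2+\Big\|\frac{\nabla\operatorname{div}(\rho_vf_v)}{\rho_v}\Big\|_2^2\lesssim\frac{\|f_{v/4}\|_2^2}{v^2}+\frac{\|f_{v/4}\|_4^2\,\|g_{v/4}\|_4^2}{v}. \tag{6}$$

*Proof.* Take $r\in[v/4,v/2]$. The vector $Z'=(Y_v-Y_r)/\sqrt{v-r}$ is standard Gaussian and independent of $Y_r$. Differentiating the kernel in $\rho_vf_v=(\rho_rf_r)*\phi_{v-r}$ gives
$$\frac{\operatorname{div}(\rho_vf_v)}{\rho_v}(Y_v)=-\frac{\mathbb E[\langle f_r(Y_r),Z'\rangle\,|\,Y_v]}{\sqrt{v-r}} .$$
Since $\mathbb E\langle f_r(Y_r),Z'\rangle^4=3\|f_r\|_4^4$, this proves (5).

Next, $D(\rho_rf_r)=\rho_rH_r$ with $H_r=Df_r+f_rg_r^{\top}$. This function is integrable, being the convolution of an integrable function with the gradient of a Gaussian. Put one derivative on each factor of the convolution:
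$$\frac{\Delta(\rho_vf_v)}{\rho_v}(Y_v)=-\frac{\mathbb E[H_r(Y_r)Z'\,|\,Y_v]}{\sqrt{v-r}},\qquad \frac{\nabla\operatorname{div}(\rho_vf_v)}{\rho_v}(Y_v)=-\frac{\mathbb E[H_r(Y_r)^{\top}Z'\,|\,Y_v]}{\sqrt{v-r}} .$$
By independence, $\mathbb E|H_rZ'|^2=\mathbb E|H_r^{\top}Z'|^2=\|H_r\|_2^2$. So the left side of (6) is at most
$$\frac8v\Big(\|Df_r\|_2^2+\|f_{v/4}\|_4^2\|g_{v/4}\|_4^2\Big).$$
Average over $r\in[v/4,v/2]$ and use the first inequality in (3). ∎

### A.3 On the stochastic interpolant

Assume H2(4). For $t\in[0,1]$ and $v>0$, define
$$\rho_{t,v}(x)=\mathbb E\,\phi_v(x-m_t),\qquad u_{t,v}(x)=\frac{\mathbb E[U\phi_v(x-m_t)]}{\rho_{t,v}(x)},$$
$$g_{t,v}=\nabla\log\rho_{t,v},\qquad F_{t,v}=(u_{t,v},\,t\,g_{t,v}).$$
These fields do not depend on $T$. They are $C^1$ in $(t,v,x)$, because $\mathbb E|U|^2<\infty$ and the Gaussian kernel has bounded derivatives. For fixed $t$, the families $u$, $g$ and $F$ are consistent, with $Y_0=m_t$.

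Differentiation under the expectation gives
$$\partial_t\rho=-\operatorname{div}(\rho u),\qquad\partial_v\rho=\tfrac12\operatorname{div}(\rho g), \tag{7}$$
$$\partial_tu(x)=v^{-1/2}\,\mathbb E\big[(U-u(x))\langle U,Z\rangle\,\big|\,m_t+\sqrt vZ=x\big]. \tag{8}$$

Jensen's inequality gives $\|u_{t,v}\|_p\le\|U\|_p$. Lemma 2 with $V=-(1-t)U$ gives $t\|g_{t,v}\|_p\le\|S(X_1)\|_p+C_p\,t(1-t)\|U\|_p/v$. Hence, for $p\in\{2,4,8\}$,
$$\|F_{t,v}\|_p^2\lesssim K_p\qquad\text{whenever }v\ge t(1-t)/5. \tag{9}$$

Finally, let $0<t<1$ and $v=2Tt(1-t)$. Writing $X_t=m_t+\sqrt vZ$, we have $(X_1-X_t)/(1-t)=U-\sqrt vZ/(1-t)$. By Tweedie's formula,
$$p_t=\rho_{t,v},\qquad b_t=u_{t,v}+2Tt\,g_{t,v}. \tag{10}$$
Since also $b_0(X_0)=\mathbb E[U|X_0]$, (9) yields
$$\sup_{0\le t<1}\|b_t(X_t)\|_2^2\lesssim K_2. \tag{11}$$

## B Convergence Bounds in Kullback–Leibler Divergence

### B.1 Arbitrary grids

Put $\tau_k=t_k(1-t_k)$. Call step $k$ *interior* if $h_k\le\tau_k/4$, and a *boundary* step otherwise. The first and last steps are always boundary steps. Define
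$$\Gamma_1=\sum_kh_k\min\Big\{1,\frac{h_k^2}{\tau_k^2}\Big\},\qquad\Gamma_2=\sum_{k\text{ interior}}\frac{h_k^3}{\tau_k},$$
where the minimum equals $1$ for $k=0$.

**Proposition 1.** *Assume H2(4). There is a Borel function $\mathcal R:[1,2]\to[0,\infty]$, depending only on $\pi$ and the grid, such that for all $T\in[1,2]$ and all $s$ satisfying H1,*
$$\mathrm{KL}(\nu^\star|\hat\nu)\le\frac{\varepsilon^2}2+C\big(K_2\Gamma_1+K_4^2\,\Gamma_2+\mathcal R(T)\big).$$
*It satisfies $\int_1^2\mathcal R(T)\,dT\lesssim K_4^2\,\Gamma_2$. Under H2(8) it also satisfies $\sup_T\mathcal R(T)\lesssim\sqrt d\,K_8^2\,\Gamma_2$.*

*Proof.* Let $Q_k$ be the transition kernel of (1). We construct kernels $P_k$ with $p_{t_k}P_k=p_{t_{k+1}}$. The chain with these kernels, started from $\mu$, has terminal law $\nu^\star$. By data processing and the chain rule,
$$\mathrm{KL}(\nu^\star|\hat\nu)\le\sum_k\mathcal D_k,\qquad\mathcal D_k=\int\mathrm{KL}\big(P_k(x,\cdot)\,|\,Q_k(x,\cdot)\big)\,p_{t_k}(dx). \tag{12}$$

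**Step 1: boundary steps.** In the filtration enlarged by its endpoints, the interpolant is an Itô process with noise $\sqrt{2T}$ and drift $(X_1-X_t)/(1-t)$. The expected norm of this drift is at most $\mathbb E|U|+\sqrt{2Td/(1-t)}$, which is integrable. So (F2) provides a Markovian projection $X^{\rm M}$ with marginals $p_t$.

Let $P_k$ be the conditional law of $X^{\rm M}_{t_{k+1}}$ given $X^{\rm M}_{t_k}$. Apply (F3) conditionally on $X^{\rm M}_{t_k}$, then insert $b_{t_k}(X^{\rm M}_{t_k})$ and use (11):
$$\mathcal D_k\le\frac1{4T}\int_{t_k}^{t_{k+1}}\mathbb E\big|b_t(X^{\rm M}_t)-s(t_k,X^{\rm M}_{t_k})\big|^2dt\le\frac{h_k\varepsilon_k^2}2+CK_2h_k. \tag{13}$$
On a boundary step, $h_k\le16\,h_k\min\{1,h_k^2/\tau_k^2\}$.

**Step 2: an exact kernel for interior steps.** For $t\in[t_k,t_{k+1}]$, set
$$\lambda_k(t)=t_k-t^2,\qquad v(t)=2T\lambda_k(t).$$
Since $h_k\le\tau_k/4$,
$$\lambda_k(t)\ge\tau_k-2h_k\ge\tau_k/2,\qquad v(t)\ge\tau_k,\qquad t(1-t)\le\tfrac54\tau_k,\qquad t\ge\tau_k. \tag{14}$$
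In particular, (9) applies at time $t$ for every variance at least $\tau_k/4$.

Let $w_{t,v}=u_{t,v}+2Tt\,g_{t,v}$, and put $\bar\rho_t=\rho_{t,v(t)}$ and $\bar w_t=w_{t,v(t)}$. As $v'(t)=-4Tt$, (7) gives
$$\partial_t\bar\rho_t+\operatorname{div}(\bar\rho_t\bar w_t)=0.$$
We have $v(t_k)=2T\tau_k$ and $v(t_{k+1})+2Th_k=2T\tau_{k+1}$. So (10) gives
$$\bar\rho_{t_k}=p_{t_k},\qquad\bar w_{t_k}=b_{t_k},\qquad\bar\rho_{t_{k+1}}*\phi_{2Th_k}=p_{t_{k+1}}.$$
By (9) and (F4), the solution $\xi_t(x)$ of $\dot\xi_t=\bar w_t(\xi_t)$ with $\xi_{t_k}=x$ exists for $p_{t_k}$-almost every $x$, and it pushes $p_{t_k}$ to $\bar\rho_t$. Thus the kernel
$$P_k(x,\cdot)=\mathsf N\big(\xi_{t_{k+1}}(x),\,2Th_kI\big)$$
maps $p_{t_k}$ to $p_{t_{k+1}}$.

Let $a_t=\partial_t\bar w_t+D\bar w_t\,\bar w_t$. Taylor's formula reads
$$\xi_{t_{k+1}}(x)-x-h_kb_{t_k}(x)=\int_{t_k}^{t_{k+1}}(t_{k+1}-t)\,a_t(\xi_t(x))\,dt .$$
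The kernels $P_k$ and $Q_k$ are Gaussian with the same covariance. Their divergence is the squared distance between their means divided by $4Th_k$. Cauchy–Schwarz now gives
$$\mathcal D_k\le\frac{h_k\varepsilon_k^2}2+\frac{h_k^2}6\int_{t_k}^{t_{k+1}}\|a_t\|^2_{L^2(\bar\rho_t)}\,dt. \tag{15}$$

**Step 3: the acceleration.** With all fields evaluated at $(t,v(t))$,
$$a_t=\partial_tu+2Tg+2Tt\,\partial_tg-4Tt\,\partial_vw+Dw\,w .$$
By (8), Hölder's inequality and $\mathbb E\langle U,Z\rangle^4=3\,\mathbb E|U|^4$, we have $\|\partial_tu\|_2^2\lesssim K_4^2/\tau_k$. By (9) and (14), $\|g\|_2^2\lesssim K_2/\tau_k^2$.

For fixed $t$ the family $w_{t,\cdot}$ is consistent. Together with (7), this gives
$$t\,\partial_tg=-t\,\frac{\nabla\operatorname{div}(\rho u)}\rho+tg\,\frac{\operatorname{div}(\rho u)}\rho,\qquad 2t\,\partial_vw=t\,\frac{\Delta(\rho w)}\rho-w\,\frac{\operatorname{div}(\rho\,tg)}\rho .$$
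In each identity, bound the first term by (6), and the second by Hölder's inequality and (5). Every occurrence of $g$ in the resulting bounds carries a factor $t$, so (9) applies. Each of the four terms has squared $L^2$ norm $\lesssim K_2/\tau_k^2+K_4^2/\tau_k$.

Finally, $|Dw\,w|\le17\,|F|\,|DF|$. With $q(t,v)=\int|F_{t,v}|^2|DF_{t,v}|^2\rho_{t,v}$, we conclude that
$$\|a_t\|^2_{L^2(\bar\rho_t)}\lesssim\frac{K_2}{\tau_k^2}+\frac{K_4^2}{\tau_k}+q\big(t,2T\lambda_k(t)\big). \tag{16}$$
Combining (12), (13), (15) and (16) proves the stated bound, with
$$\mathcal R(T)=\sum_{k\text{ interior}}h_k^2\int_{t_k}^{t_{k+1}}q\big(t,2T\lambda_k(t)\big)\,dt .$$

**Step 4: the remainder.** The function $q$ is nonnegative and Borel, and it does not depend on $T$. Fix $t$ in an interior step and write $\lambda=\lambda_k(t)$. By (3), (9) and (14),
$$\int_1^2q(t,2T\lambda)\,dT=\frac1{2\lambda}\int_{2\lambda}^{4\lambda}q(t,v)\,dv\le\frac{\|F_{t,2\lambda}\|_4^4}{4\lambda}\lesssim\frac{K_4^2}{\tau_k}.$$
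Tonelli's theorem gives the bound on $\int_1^2\mathcal R$.

Under H2(8), the estimates (4), (9) and (14) give $q(t,2T\lambda)\lesssim\sqrt d\,K_8^2/\tau_k$ for every $T$. This gives the bound on $\sup_T\mathcal R$. ∎

### B.2 Constant step-size and graded schedule

*Proof of Theorems 1, 2 and 3.* By Markov's inequality, $\mathcal R(T)\lesssim K_4^2\Gamma_2/\eta$ on a set of measure at least $1-\eta$ that does not depend on $s$. By Proposition 1, it remains to estimate $\Gamma_1$ and $\Gamma_2$. For $1\le k\le N-1$, put $j=\min\{k,N-k\}$.

On the uniform grid, $\tau_k\ge jh/2$. Hence
$$\Gamma_1\lesssim h+h\sum_{j\ge1}j^{-2}\lesssim h,\qquad\Gamma_2\lesssim h^2\sum_{1\le j\le N/2}j^{-1}\lesssim h^2\log\frac1h .$$
This proves Theorems 1 and 2.

On the graded grid, $h_0\lesssim N^{-3}$. For $k\ge1$ we have $h_k\le12(j+1)^2/N^3$ and $\tau_k\ge2j^3/N^3$, so
$$h_k^3/\tau_k\le h_k^3/\tau_k^2\lesssim N^{-3}.$$
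Hence $\Gamma_1,\Gamma_2\lesssim N^{-2}$, which proves Theorem 3. ∎

## C Lower Bounds

### C.1 Constant step-size

*Proof of Theorem 4.* First let $d=1$, $h=1/N$ and $\omega=4/\sqrt h$. Couple $\mu=\mathsf N(0,1)$ independently with each of the targets
$$\nu^\pm(x)=\phi_1(x)\,\big(1\pm\omega^{-1}\sin\omega x\big).$$
Let $b^\pm$ be the exact drifts and $\hat\nu^\pm$ the output laws. Then
$$\mathrm{TV}(\nu^+,\nu^-)=\omega^{-1}\mathbb E|\sin\omega G|\ge\omega^{-1}\mathbb E\sin^2\omega G\ge\sqrt h/16 .$$

For the unperturbed target $\phi_1$, the law of $X_1$ given $X_t=x$ is Gaussian. Call its mean $\bar x$. Its variance is
$$\varsigma=\frac{(1-t)^2+2Tt(1-t)}{(1-t)^2+2Tt(1-t)+t^2}.$$
The denominator is at least $1$, so $1-t\le\varsigma\le4(1-t)$. Reweighting this law by $1\pm\omega^{-1}\sin\omega x_1$ shifts its mean by
$$\pm\frac{\varsigma\,e^{-\omega^2\varsigma/2}\cos\omega\bar x}{1\pm\omega^{-1}e^{-\omega^2\varsigma/2}\sin\omega\bar x}.$$
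It follows that $\sup_x|b^+_t(x)-b^-_t(x)|\le16\,e^{-\omega^2(1-t)/2}$. By the chain rule,
$$\mathrm{KL}(\hat\nu^+|\hat\nu^-)\le64\,h\sum_{j\ge1}e^{-16j}\le128\,e^{-16}h .$$
Pinsker's inequality gives $\mathrm{TV}(\hat\nu^+,\hat\nu^-)\le\sqrt h/32$.

The reflection $x\mapsto-x$ exchanges the two models, so $\mathrm{TV}(\nu^+,\hat\nu^+)=\mathrm{TV}(\nu^-,\hat\nu^-)$. By the triangle inequality this common value is at least $\sqrt h/64$. Pinsker's inequality then gives $\mathrm{KL}(\nu^+|\hat\nu^+)\ge h/2048$.

In dimension $d$, take the $d$-fold product of $\mu\otimes\nu^+$. The sampler acts independently on the coordinates, so the divergence is multiplied by $d$. The density is smooth and positive, with $\nu^+\le2\phi_1$ and $|(\log\nu^+)'(x)|\le|x|+2$. Hence the eighth moments are $\lesssim d^4$ and $J\lesssim d$. ∎

### C.2 Arbitrary grids

*Proof of Theorem 5.* We build the example in the first two coordinates. In the others we take, independently, $X_0=X_1\sim\mathsf N(0,I_{d-2})$. These coordinates add $O(d)$ to $K_8$ and do not affect the evolution of the first two. By data processing, we may ignore them.

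**Step 1: the coupling.** Let $\omega\in(0,1]$ be a universal constant to be chosen, and put
$$L^2=\min\Big\{d,\ \Big(\sum_kh_k^2\Big)^{-1}\Big\}.$$
Take $X_0\sim\mathsf N(0,R^2I_2)$ with $R\ge1$. Given $X_0=x$, let
$$U=\pm L\mathbf e_1\ \text{ with probability }\frac{2\pm\sin\omega x_2}8,\qquad U=\pm L\mathbf e_2\ \text{ with probability }\frac{2\pm\sin\omega x_1}8 .$$
Call the four values $U_i$ and their probabilities $\theta_i(x)$. Then $\sum_i\theta_i=1$, $|\nabla\log\theta_i|\le1$, and $\theta_i$ is invariant under translation along $U_i$.

The target density is $\sum_i\theta_i(x)\phi_{R^2}(x-U_i)$. Therefore $|S(X_1)|\le1+R^{-2}\,\mathbb E[\,|X_0|\,|\,X_1]$, and $K_8\lesssim d$ uniformly in $R$.

Fix a grid time $t<1$. Put $v=2Tt(1-t)$, $V_i=tU_i+\sqrt vZ$ and $E_i=\exp\big((2\langle x,V_i\rangle-|V_i|^2)/(2R^2)\big)$. Bayes' formula gives
$$b_t(x)=\frac{\sum_i\mathbb E\big[(U_i-\frac{\sqrt v}{1-t}Z)\,\theta_i(x-\sqrt vZ)\,E_i\big]}{\sum_i\mathbb E\big[\theta_i(x-\sqrt vZ)\,E_i\big]} .$$
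As $R\to\infty$, we have $E_i\to1$ in $L^2$, uniformly over $|x|\le R^{3/2}$ and $T\in[1,2]$. With the same uniformity, $b_t(x)-b_t^\infty(x)\to0$, where
$$b^\infty_t(x)=\frac L4\,e^{-T\omega^2t(1-t)}\,\mathbf c(\omega x),\qquad\mathbf c(z)=(\sin z_2,\sin z_1).$$

**Step 2: the periodic sampler.** In the variable $z=\omega x$ on the torus $(\mathbb R/2\pi\mathbb Z)^2$, the sampler with drift $b^\infty$ has transition operators
$$\mathcal Q_k\varphi(z)=\mathbb E\,\varphi\big(z+\alpha_k\mathbf c(z)+\omega\sqrt{2Th_k}\,G\big),\qquad\alpha_k=\tfrac14\omega Lh_k\,e^{-T\omega^2\tau_k}.$$
Since $\sum_kh_k^2\ge1/N$,
$$\frac{\omega^2}{48}\min\Big\{1,\frac dN\Big\}\le\sum_k\alpha_k^2\le\frac{\omega^2}{16}. \tag{17}$$

The map $\alpha_k\mathbf c$ is a periodic contraction, so $z\mapsto z+\alpha_k\mathbf c(z)$ is a diffeomorphism of the torus. Its Jacobian determinant is $1-\alpha_k^2\chi$, where $\chi(z)=\cos z_1\cos z_2$. Write $\langle\cdot\rangle$ for the uniform average. Gaussian convolution preserves this average, so a change of variables gives, for bounded $\varphi$,
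$$\langle\mathcal Q_k\varphi\rangle-\langle\varphi\rangle=\alpha_k^2\,\langle\chi\,\mathcal Q_k\varphi\rangle. \tag{18}$$

Take $f(z)=(\cos z_1-\cos z_2)^2$. Then $0\le f\le4$, $\mathbf c\cdot\nabla f=0$ and $\langle\chi f\rangle=-1/2$. By Taylor's formula, $\|\mathcal Q_kf-f\|_\infty\lesssim\alpha_k^2+\omega^2h_k$.

Put $f_k=\mathcal Q_k\cdots\mathcal Q_{N-1}f$ and $f_N=f$. Markov operators contract the supremum norm, so telescoping and (17) give $\|f_k-f\|_\infty\lesssim\omega^2$. Fix $\omega$ small enough that this is at most $1/4$. Summing (18) with $\varphi=f_{k+1}$ yields
$$\langle f_0\rangle-\langle f\rangle=\sum_k\alpha_k^2\langle\chi f_k\rangle\le-\frac14\sum_k\alpha_k^2. \tag{19}$$

**Step 3: back to the plane.** Run the samplers with drifts $b$ and $b^\infty$ from the same $X_0$ and with the same noise. The drift $b^\infty$ is bounded, so its chain stays in $\{|x|\le R^{3/2}/2\}$ with probability tending to one as $R\to\infty$. It is also Lipschitz, and $N$ is fixed. By induction on $k$, the difference of the two chains tends to zero in probability, uniformly in $T$.

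The law of $\omega X_0$ modulo $2\pi$ tends to the uniform law in total variation. So does that of $\omega X_1$, because $\sum_i\theta_i(x-U_i)=1$. Hence, uniformly in $T$,
$$\mathbb Ef(\omega\hat X_N)-\mathbb Ef(\omega X_1)\longrightarrow\langle f_0\rangle-\langle f\rangle .$$
By (17) and (19), a single large $R$ gives $\mathrm{TV}(\nu^\star,\hat\nu)\ge c\min\{1,d/N\}$ for all $T\in[1,2]$. Pinsker's inequality completes the proof. ∎
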